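# Smooth backfitting with small errors-in-variables: a short proof by discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Müller and Park (2018) derived the limit distribution and convergence rates of local constant smooth backfitting when the predictors are replaced by proxies, such as estimated functional principal components. We give a short, self-contained proof. With bandwidths of order $n^{-1/5}$, errors that are uniformly $o_p(n^{-2/5})$ leave the discrepancy of the design below the squared bandwidth. The bias can then be computed by integration by parts, without reference to an estimator based on the true predictors. We work under the original smoothness and moment conditions, together with two conditions that the original proof uses tacitly: exogeneity of the proxies and mild control of the conditional variance. We also correct the printed variance formula and the domain of the $L_2$ rate. Counterexamples show that none of these amendments can be omitted. The same tools give existence of the estimator and geometric convergence of the algorithm from centered starting values.

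**Keywords:** additive model; discrepancy; errors in predictors; functional principal component; smooth backfitting

## 1. Introduction

Han, Müller and Park [6] obtained their limit theorem for smooth backfitting with contaminated predictors by comparing the estimator, term by term, with the one that uses the true predictors. We show that neither this comparison nor the theory for true predictors is needed. The setting is the additive model

$$Y=f_0+f_1(\xi_1)+\cdots+f_q(\xi_q)+\varepsilon,\qquad E(\varepsilon\mid\boldsymbol\xi)=0. \tag{1}$$

There are independent copies $(\boldsymbol\xi^i,Y^i)$, $1\le i\le n$, but one observes a proxy $\hat{\boldsymbol\xi}^i$ in place of $\boldsymbol\xi^i$. In the motivating application, $\boldsymbol\xi$ lists the leading functional principal component (FPC) scores of several random functions, so that every proxy depends on the whole sample.

Write $h=n^{-1/5}$ for the order of the bandwidths. Our proof rests on three observations.

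First, moving every design point by $o(h^2)$ changes the empirical mass of all boxes by $o_p(h^2)$. Sampling error is also $o_p(h^2)$. One discrepancy bound therefore accounts for both, and the bias calculation becomes deterministic.

Second, after centering, the backfitting equations and their constraints form one linear equation with a uniformly bounded inverse. It is then enough to propose an approximate solution and bound its residual. No additive constants remain to be identified.

Third, a convenient approximate solution is built from the Nadaraya–Watson smooth of $f_j$ under a *uniform* design. It absorbs the first-order boundary bias through an exact cancellation, so that no boundary moments of the kernel appear.

Smooth backfitting is due to Mammen, Linton and Nielsen [12]. The proof in [6] draws on their analysis of products of projections, on uniform convergence results for kernel smoothers, and on Taylor expansions of the kernel in the predictor errors. We use none of these. Jeon and Van Bever [9] extended the setting of [6] to general imperfect variables and Hilbertian responses. For exactly observed predictors, Hiabu, Mammen and Meyer [7] simplified the local linear theory by a projection argument, and recent work on simultaneous inference [1, 10] builds on uniform expansions of the estimator.

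Several of our ingredients are classical. Integrating a kernel estimator by parts goes back to Nadaraya [14], and we use it in the form of a Koksma–Hlawka inequality [11]. The lower bound for additive functions is a variant of one by Stone [16]. Backfitting is treated as an integral equation of the second kind in [13], with centered smoothers in [15], and as a Gauss–Seidel iteration in [3]. The separation of signal and noise, and the fact that the signal terms gain a factor $h$, are already in [6, 12]. What we add is the reduction to discrepancy and the choice of approximate solution.

The main result of [6], Theorem 2 there, is not correct exactly as printed. Its variance should involve $\varepsilon$ rather than $Y$, and its $L_2$ rate holds in general only away from the boundary. Its proof also uses conditions on the noise that are not listed. We prove the theorem with these amendments, without strengthening the moment exponent or the required accuracy of the proxies.

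Section 2 describes the estimator and Section 3 states the results. Section 4 contains the counterexamples that force the amendments. The proofs are in Section 5 and do not depend on Section 4.

## 2. Methodology

### 2.1. Range of estimation and constraints

We use a single index $j\le q$ for the double index of [6]. The components are estimated on compact intervals, which we scale to $[0,1]$. Put $I=[0,1]^q$, let $p$ be the density of $\boldsymbol\xi$, and let $p_0=P(\boldsymbol\xi\in I)$.

Let $Q$ be the law of $\boldsymbol\xi$ given $\boldsymbol\xi\in I$. Its one- and two-dimensional marginal densities are denoted by $p_j$ and $p_{jk}$; they carry a superscript $I$ in [6]. The components are identified by $\int f_jp_j=0$. Integrals with respect to a predictor coordinate run over $[0,1]$ unless indicated otherwise.

### 2.2. The smooth backfitting estimator

For a kernel $K$ and bandwidths $h_j$, put $K_{h_j}(t)=K(t/h_j)/h_j$ and, for $u,x\in[0,1]$,

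$$K_j(u,x)=\frac{K_{h_j}(u-x)}{\int_0^1K_{h_j}(t-x)\,dt},\qquad m_j(u)=\int K_j(u,x)\,dx. \tag{2}$$

Thus $\int K_j(u,x)\,du=1$. For $u$ in $J_j=[2h_j,1-2h_j]$ we have $K_j(u,x)=K_{h_j}(u-x)$ and $m_j(u)=1$, under condition (A2) below.

Let $\mathbb I^i$ be the indicator of $\hat{\boldsymbol\xi}^i\in I$ and let $\hat p_0=n^{-1}\sum_i\mathbb I^i$. Write $\hat EZ=\sum_i\mathbb I^iZ^i/\sum_i\mathbb I^i$ for an average over the retained observations, and $\hat Q$ for the empirical law of the retained proxies. Define

$$\hat p_j(u)=\hat EK_j(u,\hat\xi_j),\qquad \hat p_{jk}(u,v)=\hat E[K_j(u,\hat\xi_j)K_k(v,\hat\xi_k)],\qquad S_jZ(u)=\frac{\hat E[K_j(u,\hat\xi_j)Z]}{\hat p_j(u)}.$$

With $y_j=S_jY-\hat EY$, the estimator $\hat f=(\hat f_1,\dots,\hat f_q)$ solves

$$\hat f_j(u)=y_j(u)-\sum_{k\ne j}\int\hat f_k(v)\frac{\hat p_{jk}(u,v)}{\hat p_j(u)}\,dv,\qquad 1\le j\le q, \tag{3}$$

subject to

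$$\int\hat f_j\hat p_j=0,\qquad 1\le j\le q. \tag{4}$$

The backfitting algorithm evaluates the right side of (3) for $j=1,\dots,q$ in turn, always using the latest components. We write $\hat f^{[r]}$ for the result of $r$ cycles.

### 2.3. A single linear equation

We work in the Hilbert space of tuples $g=(g_1,\dots,g_q)$ with $\|g\|^2=\sum_j\int g_j^2p_j$. Define

$$\hat H_{jk}(u,v)=\frac{\hat p_{jk}(u,v)}{\hat p_j(u)}-\hat p_k(v),\qquad(\hat Hg)_j(u)=\sum_{k\ne j}\int\hat H_{jk}(u,v)g_k(v)\,dv,$$

and $\hat A=\mathrm{Id}+\hat H$. Define $H$ and $A$ in the same way from $p_j$ and $p_{jk}$. Then (3) and (4) together are equivalent to

$$\hat A\hat f=y. \tag{5}$$

Indeed, (3) and (5) coincide under (4). Moreover, (5) implies (4), because $\int\hat H_{jk}(u,v)\hat p_j(u)\,du=0$ and $\int y_j\hat p_j=0$.

## 3. Theoretical properties

The size of the errors in the predictors is measured by $D_n=\max_{i,j}|\hat\xi^i_j-\xi^i_j|$.

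### 3.1. Errors in estimated FPC scores

In the functional model, $E(\varepsilon\mid X_1,\dots,X_d)=0$ for random functions $X_l$, and each $\xi_j$ has the form $\langle X_l-EX_l,\phi\rangle$. Here $\phi$ is a unit eigenfunction of the covariance operator $\mathcal C_l$ of $X_l$. The proxy is $\langle X_l^i-\bar X_l,\hat\phi\rangle$, where $\hat\phi$ is the corresponding eigenfunction of the sample covariance operator $\hat{\mathcal C}_l$, signed so that $\langle\hat\phi,\phi\rangle\ge0$.

**(A1)** For each $l$, the eigenvalues of $\mathcal C_l$ are distinct and $E\|X_l\|^{2\beta}<\infty$, where $\beta\ge2$.

**Proposition 1.** *In the functional model,* (A1) *implies*

$$D_n=O_p(n^{-(\beta-1)/(2\beta)}). \tag{6}$$

**Proof.** We follow [6]. By Bosq [2, Lemma 4.3], $\|\hat\phi-\phi\|$ is at most $2\sqrt2\,\|\hat{\mathcal C}_l-\mathcal C_l\|$ divided by the gap between the eigenvalue of $\phi$ and its neighbors. Fourth moments are finite, so Chebyshev's inequality shows that $\|\bar X_l-EX_l\|$ and the Hilbert–Schmidt norm of $\hat{\mathcal C}_l-\mathcal C_l$ are $O_p(n^{-1/2})$. Markov's inequality gives $\max_i\|X_l^i-EX_l\|=O_p(n^{1/(2\beta)})$. It remains to note that

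$$|\hat\xi_j^i-\xi_j^i|\le\|X_l^i-EX_l\|\,\|\hat\phi-\phi\|+\|\bar X_l-EX_l\|.\qquad\square$$

### 3.2. Theory for the estimator

The following are the conditions of [6], with their conventions spelled out.

**(A2)** $K$ is symmetric and Lipschitz, vanishes outside $[-1,1]$ and integrates to one. The denominator in (2) and $m_j$ stay above a positive constant, as is automatic for large $n$ when $K\ge0$.

**(A3)** $n^{1/5}h_j\to c_j\in(0,\infty)$.

**(A4)** On $I$, the density $p$ lies between two positive constants.

**(A5)** $E|Y|^\alpha<\infty$ for some $\alpha>5/2$, and $\tau_j^2(u)=E(\varepsilon^2\mid\xi_j=u,\boldsymbol\xi\in I)$ is continuous on $[0,1]$.

**(A6)** Each $f_j$ is $C^2$ on $[0,1]$ and Lipschitz in a neighborhood of it. The densities $p_j$ and $p_{jk}$ are $C^1$ on $[0,1]$ and $[0,1]^2$. The unconditional densities of $\xi_j$ and $(\xi_j,\xi_k)$ are bounded near these sets.

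In [6], continuity is required of $\operatorname{Var}(Y\mid\xi_j=\cdot,\boldsymbol\xi\in I)$ instead of $\tau_j^2$. The difference is the conditional variance of $\sum_kf_k(\xi_k)$. By dominated convergence it is continuous whenever $p$ has the partial derivatives that occur in the bias formula of [6], so the two requirements then agree.

**Theorem 1.** *Assume* (A2)–(A4), (A6), $EY^2<\infty$ *and* $D_n=o_p(n^{-1/5})$. *The last condition follows from* (6) *with* $\beta\ge2$. *There are constants $C<\infty$ and $\gamma\in(0,1)$ such that, with probability tending to one:*

(i) *the system* (3), (4) *has a unique solution;*

(ii) *for every starting tuple satisfying* (4) *and every $r$,*

$$\|\hat f^{[r]}-\hat f\|^2\le C\gamma^{2r}\bigl(1+\|\hat f^{[0]}\|^2\bigr).$$

The centering of the starting tuple is left implicit in [6]. It cannot be dropped, since for $q=2$ the pair $(\hat f_1+1,\hat f_2-1)$ is also a fixed point of the algorithm.

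The limit theorem needs two further conditions.

**(A7)** All $\boldsymbol\xi^i$ and $\hat{\boldsymbol\xi}^i$ are measurable with respect to a $\sigma$-field $\mathcal F_n$, given which $\varepsilon^1,\dots,\varepsilon^n$ are independent with mean zero.

**(A8)** $E[\varepsilon^2;\,0<\operatorname{dist}(\boldsymbol\xi,I)\le t]=O(t^{1/2})$ as $t\to0$.

Condition (A7) always holds in the functional model, with $\mathcal F_n$ generated by the predictor functions. Condition (A8) holds if $\tau^2(\mathbf x)=\operatorname{Var}(Y\mid\boldsymbol\xi=\mathbf x)$ is bounded near $I$. Both are implicit in the proof of Lemma 2 of [6], which conditions on the predictors and bounds weighted sums of the $\varepsilon^i$ in terms of the weights alone.

Put $\mu_2=\int_{-1}^1t^2K(t)\,dt$, $\kappa_j=\mu_2c_j^2\int f_j'p_j'$ and

$$\tilde\beta_j(u)=\frac{\mu_2}{p_j(u)}\Bigl\{c_j^2f_j'(u)p_j'(u)+\sum_{k\ne j}c_k^2\int f_k'(v)\,\partial_vp_{jk}(u,v)\,dv\Bigr\}.$$

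This is the function $\tilde\beta$ of [6] with the remaining coordinates integrated out. Let $\beta^*$ solve

$$\beta_j^*(u)=\tilde\beta_j(u)-\sum_{k\ne j}\int\beta_k^*(v)\frac{p_{jk}(u,v)}{p_j(u)}\,dv,\qquad\int\beta_j^*p_j=\kappa_j. \tag{7}$$

Existence and uniqueness of $\beta^*$ are shown in Section 5.3. Finally, define

$$\beta_j(u)=\beta_j^*(u)+\tfrac12\mu_2c_j^2f_j''(u),\qquad\sigma_j^2(u)=\frac{\tau_j^2(u)}{c_j\,p_0\,p_j(u)}\int_{-1}^1K^2.$$

**Theorem 2.** *Assume* (A2)–(A8) *and* $D_n=o_p(n^{-2/5})$. *The last condition follows from* (6) *with* $\beta>5$.

(i) *For every $\mathbf u\in(0,1)^q$ and every $j$,*

$$n^{2/5}\{\hat f_j(u_j)-f_j(u_j)\}\xrightarrow{d}N\bigl(\beta_j(u_j),\sigma_j^2(u_j)\bigr).$$

*The convergence is joint, with independent limits, if $\tau^2$ is bounded on $I$ or if $EY^4<\infty$. In general, this is so if and only if*

$$\Gamma_{n,jk}:=n^{-1/5}E\bigl[\varepsilon^2K_j(u_j,\xi_j)K_k(u_k,\xi_k);\,\boldsymbol\xi\in I\bigr]\to0\qquad\text{for all }j\ne k. \tag{8}$$

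(ii) *For every $j$,*

$$\|\hat f_j-f_j\|_{L_2(J_j)}=O_p(n^{-2/5}),\qquad\sup_{J_j}|\hat f_j-f_j|=O_p(n^{-2/5}\sqrt{\log n}),\qquad\sup_{[0,1]}|\hat f_j-f_j|=O_p(n^{-1/5}).$$

*The $L_2$ error on $[0,1]$ is $O_p(n^{-3/10})$, and it is $O_p(n^{-2/5})$ if $f_j'(0)=f_j'(1)=0$.*

The theorem follows from one expansion. Put

$$\bar f_j(u)=\frac1{m_j(u)}\int K_j(u,x)f_j(x)\,dx,\qquad\nu_j=S_j\varepsilon.$$

Without using (A8), we show that

$$\hat f_j=\bar f_j+h^2\beta_j^*+\nu_j+e_j, \tag{9}$$

where $\sup|e_j|=O_p(h^2)$ and $e_j(u)=o_p(h^2)$ for each $u\in(0,1)$.

## 4. Illustration with counterexamples

Take $h_j=h$ and a smooth kernel $K\ge0$ with $K(0)>0$. Each example satisfies (A2)–(A6), and satisfies (6) for every $\beta$. It therefore falls under the errors-in-variables version of Theorem 2 as printed in [6]. Below, $Z$ is standard normal and independent of $\boldsymbol\xi$.

*The variance and the $L_2$ rate.* Let $q=2$, let $\hat{\boldsymbol\xi}=\boldsymbol\xi$ be uniform on $I$, and take $\varepsilon=0$ and $f_j(x)=x-1/2$. By (9) the limit law is degenerate. The printed variance is positive, as it is proportional to $\operatorname{Var}(Y\mid\xi_j)=1/12$.

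In the same example, $\bar f_j(th)-f_j(th)=h\psi(t)$ for $0\le t\le1$ and large $n$, where $\psi$ is a fixed continuous function with $\psi(0)>0$. By (9), the $L_2$ error on $[0,1]$ has exact order $h^{3/2}=n^{-3/10}$, whereas the printed rate is $n^{-2/5}$. This boundary effect is known for exactly observed predictors; see [8].

*Condition (A7).* Let $q=1$, let $\xi$ be uniform on $[0,1]$, and let $Y=\varepsilon$ be an independent random sign. Put

$$\hat\xi^i=\xi^i-n^{-1/2}\varepsilon^i\operatorname{sign}K'\bigl((1/2-\xi^i)/h\bigr).$$

Here $\hat f_1=\nu_1-\hat E\varepsilon$. By Taylor's formula, the perturbation adds $n^{-1/2}h^{-1}\{\int_{-1}^1|K'|+o_p(1)\}$ to the numerator of $\nu_1(1/2)$. Hence $n^{2/5}\hat f_1(1/2)\to\infty$ in probability.

*Condition (A8).* Let $\boldsymbol\xi$ be uniform on $[-1,2]^2$, $\hat{\boldsymbol\xi}=\boldsymbol\xi+(0,n^{-1/2})$ and $Y=\tau(\boldsymbol\xi)Z$. Take $\tau^2(\mathbf x)=1$ for $x_2\ge0$ and $\tau^2(\mathbf x)=|(x_1-1/2)x_2|^{-3/4}$ for $x_2<0$. Then (A7) holds, and $E|Y|^\alpha<\infty$ for $\alpha<8/3$.

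The number of observations with $-n^{-1/2}\le\xi_2<0$ and $K_1(1/2,\xi_1)\ge K(0)/(2h)$ is of order $n^{3/10}$. Each is retained and has conditional variance at least $n^{21/40}$. Given the design, $n^{2/5}\nu_1(1/2)$ is therefore normal with variance of order at least

$$n^{4/5}(nh)^{-2}\,n^{3/10}\,n^{21/40}=n^{1/40}.$$

By (9), $n^{2/5}\hat f_1(1/2)$ is not tight.

*Asymptotic independence.* Let $\hat{\boldsymbol\xi}=\boldsymbol\xi$ be uniform on $[0,1]^2$ and $Y=\tau(\boldsymbol\xi)Z$. With $s=x_1-1/2$ and $t=x_2-1/2$, take $\tau^2=1/(st)$ if $|s-t|<st$ and $\tau^2=0$ otherwise. Then (A7) and (A8) hold, and $E|Y|^\alpha<\infty$ for $\alpha<3$. The functions $\tau_j^2$ are continuous, and for small $t$,

$$\tau_j^2(1/2+t)=\frac1t\log\frac{1+t}{1-t}\to2\qquad(t\to0).$$

At $\mathbf u=(1/2,1/2)$, only points with $|s-t|<h^2$ contribute to $\Gamma_{n,12}$. Hence $\Gamma_{n,12}\to2\int_{-1}^1K^2>0$, and the limits are not independent.

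## 5. Technical details

Throughout, $n$ is large and $C$ denotes a nonrandom constant that does not depend on $n$ or on the arguments of the functions involved.

Choose a deterministic $\delta=\delta_n$ with $P(D_n>\delta)\to0$, such that $\delta=o(h)$ for Theorem 1 and $\delta=o(h^2)$ for Theorem 2. On the event $D_n>\delta$, replace the proxies by the true predictors. This preserves (A7) and does not affect the conclusions, so we assume that $D_n\le\delta$ always.

### 5.1. Preliminary results

A *box* is a product of $q$ intervals. We call a side *short* if its length is less than $3\max_jh_j$. For a Lipschitz function $\psi$ on $[0,1]$, put $V(\psi)=|\psi(0)|+\int|\psi'|$. By (A2), $K_j(u,x)$ vanishes for $|u-x|>h_j$, and

$$|K_j|\le C/h,\qquad|\partial_xK_j|\le C/h^2,\qquad V(K_j(u,\cdot))\le C/h. \tag{10}$$

The identity $\psi(x)=\psi(0)+\int\psi'(t)1(x>t)\,dt$ represents $\psi$ as a mixture of indicators of intervals, with total absolute weight $V(\psi)$. Thus, for every finite signed measure $\lambda$ on $I$ and all $j,k$, equal or not,

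$$\Bigl|\int\psi_1(x_j)\psi_2(x_k)\,d\lambda\Bigr|\le V(\psi_1)V(\psi_2)\sup_{\text{boxes }R\subset I}|\lambda(R)|. \tag{11}$$

If $\psi_1=K_j(u,\cdot)$, we may first restrict $\lambda$ to $\{|x_j-u|\le h_j\}$. Only boxes with a short $j$th side are then needed, and likewise for $\psi_2$.

All our uniform stochastic bounds come from the following form of Nemirovski's inequality; see [4].

**Lemma 1.** *Let $(\mathbf Z^i,W^i)\in\mathbb R^q\times\mathbb R$ be independent, with $W^i$ integrable, and let $\mathcal R$ be a family of boxes. Then*

$$E\sup_{R\in\mathcal R}\Bigl|\sum_{i=1}^n\bigl\{W^i1_R(\mathbf Z^i)-EW^i1_R(\mathbf Z^i)\bigr\}\Bigr|\le C\sqrt{\log n}\;E\sup_{R\in\mathcal R}\Bigl\{\sum_{i=1}^n(W^i)^21_R(\mathbf Z^i)\Bigr\}^{1/2},$$

*where $C$ depends only on $q$.*

**Proof.** By symmetrization, the left side is at most $2E\sup_R|\sum_is_iW^i1_R(\mathbf Z^i)|$, where the $s_i$ are independent random signs. Given the data, the supremum involves at most $M=(n+1)^{2q}$ coefficient vectors $a\in\mathbb R^n$. Now apply the sub-Gaussian bound $E\max_a|\sum_is_ia_i|\le\sqrt{2\log(2M)}\max_a|a|_2$. $\square$

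Our suprema can be restricted to boxes with rational vertices, so they are measurable. With $R$ ranging over the boxes in $I$, define

$$\Delta=\sup_R|\hat Q(R)-Q(R)|,\qquad\Delta_\varepsilon=\sup_R\Bigl|n^{-1}\sum_i(\varepsilon^i)^21_R(\hat{\boldsymbol\xi}^i)-E[\varepsilon^2;\boldsymbol\xi\in R]\Bigr|.$$

Let $\Delta_0$ be the first supremum restricted to boxes with two short sides.

**Lemma 2.** *Under the conditions of Theorem 1, $\hat p_0\to p_0$ in probability, $\Delta=O_p(\delta)+o_p(h^2)$ and $\Delta_0=o_p(h^2)$. Under those of Theorem 2, also $E\Delta_\varepsilon=o(h)$.*

**Proof.** Move every face of $R$ outward or inward by $\delta$ to obtain boxes $R^+$ and $R^-$. Then $1_{R^-}(\boldsymbol\xi^i)\le1_R(\hat{\boldsymbol\xi}^i)\le1_{R^+}(\boldsymbol\xi^i)$. So, for $W=1$ or $W=\varepsilon^2$,

$$\Bigl|n^{-1}\sum_iW^i1_R(\hat{\boldsymbol\xi}^i)-E[W;\boldsymbol\xi\in R]\Bigr|\le\eta_W+E[W;\boldsymbol\xi\in R^+\setminus R^-], \tag{12}$$

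where $\eta_W$ is the supremum over all boxes of the left side with $\boldsymbol\xi^i$ in place of $\hat{\boldsymbol\xi}^i$. For $1\le s\le2$, Lemma 1, the inequality $|a|_2\le|a|_s$ and Jensen's inequality give

$$E\eta_W\le C\sqrt{\log n}\;n^{1/s-1}(EW^s)^{1/s}.$$

The set $R^+\setminus R^-$ is covered by $2q$ slabs $\{\mathbf x\in R^+:|x_l-t|\le\delta\}$ with $t\in[0,1]$.

Take $W=1$ and $s=2$, so that $E\eta_W=o(h^2)$. By (A6), each slab has probability $O(\delta)$. If $R$ has two short sides, one of them is in a direction other than $l$, and the probability is $O(h\delta)=o(h^2)$. The choice $R=I$ gives $\hat p_0-p_0=O_p(\delta)+o_p(h^2)$. The bounds for $\Delta$ and $\Delta_0$ follow on dividing by $\hat p_0$, since $Q(R)=O(h^2)$ when $R$ has two short sides.

Next take $W=\varepsilon^2$ and $s=\min(\alpha/2,2)$, noting that $E|\varepsilon|^\alpha<\infty$. Since $s>5/4$, we have $E\eta_W=o(h)$. The part of $R^+\setminus R^-$ inside $I$ contributes $O(\delta)$ to (12), because $\tau_l^2p_l$ is bounded. The part outside $I$ contributes $O(\delta^{1/2})=o(h)$ by (A8). $\square$

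**Lemma 3.** *Under the conditions of Theorem 1, $A$ is self-adjoint, $\langle Ag,g\rangle\ge\|g\|^2/C$, and*

$$\sup_{\|g\|\le1}\ \max_j\ \sup_u|(\hat Hg-Hg)_j(u)|=o_p(1). \tag{13}$$

*There are events $\Omega_n$, determined by the proxies and with $P(\Omega_n)\to1$, on which $\hat p_0,\hat p_j\ge1/C$, the operator $\hat A$ is invertible, and $\hat E|K_j(u,\hat\xi_j)|$, $|\hat H_{jk}|$ and $\|\hat A^{-1}\|$ are at most $C$. On $\Omega_n$,*

$$|g_j(u)|\le|(\hat Ag)_j(u)|+C\|\hat Ag\|\qquad\text{for all }g,j,u. \tag{14}$$

**Proof.** Self-adjointness follows from $p_j(u)H_{jk}(u,v)=p_{jk}(u,v)-p_j(u)p_k(v)$, which also gives

$$\langle Ag,g\rangle=\operatorname{Var}_Q\Bigl(\sum_jg_j(x_j)\Bigr)+\sum_j\Bigl(\int g_jp_j\Bigr)^2.$$

Let the density of $Q$ lie between $\underline p>0$ and $\overline p$, and let $Q_0$ be the uniform law on $I$. A variance is the smallest mean squared distance from a constant, and the coordinates are independent under $Q_0$. Hence

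$$\operatorname{Var}_Q\Bigl(\sum_jg_j\Bigr)\ge\underline p\sum_j\operatorname{Var}_{Q_0}(g_j)\ge(\underline p/\overline p)\sum_j\operatorname{Var}_Q(g_j).$$

Thus $\langle Ag,g\rangle\ge(\underline p/\overline p)\|g\|^2$, and $A$ has a bounded inverse.

By (10) and (11), replacing $\hat Q$ by $Q$ changes $\hat p_j$ and $\hat E|K_j(u,\hat\xi_j)|$ by $O(\Delta/h)$, and changes $\hat p_{jk}$ by $O(\Delta_0/h^2)$. Both errors are $o_p(1)$. By continuity of the densities, uniformly in $u,v$,

$$\hat p_j(u)=m_j(u)p_j(u)+o_p(1),\qquad\hat p_{jk}(u,v)=m_j(u)m_k(v)p_{jk}(u,v)+o_p(1). \tag{15}$$

It follows that $\hat H_{jk}(u,v)=m_k(v)H_{jk}(u,v)+o_p(1)$ uniformly. The function $m_k$ is bounded and equals one outside a set of length $4h_k$, so the Cauchy–Schwarz inequality gives (13). In particular $\|\hat A-A\|=o_p(1)$, and a Neumann series bounds $\hat A^{-1}$. This provides $\Omega_n$. Finally, (14) follows from $g=\hat Ag-\hat Hg$ and $|(\hat Hg)_j(u)|\le C\|g\|\le C\|\hat Ag\|$. $\square$

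The last lemma is deterministic. Put

$$B_j(u,x)=K_j(u,x)\{f_j(x)-\bar f_j(u)\},\qquad\rho_j(x)=\int B_j(u,x)\,du=f_j(x)-\int K_j(u,x)\bar f_j(u)\,du.$$

For two functions of the $j$th coordinate, we write $\approx$ if their difference is $O_p(h^2)$ uniformly on $[0,1]$ and $o_p(h^2)$ uniformly on $J_j$. Such a difference is $o_p(h^2)$ in $L_2[0,1]$ and at each fixed point of $(0,1)$.

**Lemma 4.** *Assume* (A2), (A3) *and* (A6).

(i) *We have $\bar f_j-f_j=O(h)$ uniformly on $[0,1]$, and $\bar f_j-f_j=\frac12\mu_2h_j^2f_j''+o(h^2)$ uniformly on $J_j$.*

(ii) *We have $V(B_j(u,\cdot))\le C$ and $V(\rho_j)\le Ch$.*

(iii) *Uniformly over $w$ in a compact subset of $C^1[0,1]$,*

$$\int B_j(u,x)w(x)\,dx\approx\mu_2h_j^2f_j'(u)w'(u),\qquad\int\rho_jw=\mu_2h_j^2\int f_j'w'+o(h^2).$$

**Proof.** Part (i) follows from Taylor's formula, since $\bar f_j=K_{h_j}*f_j$ on $J_j$.

By (i) and (10), $|B_j|\le C$ and $|\partial_xB_j|\le C/h$, and $B_j$ vanishes for $|u-x|>h_j$. This bounds $V(B_j(u,\cdot))$, and gives $|\rho_j|\le Ch$ and $|\rho_j'|\le C$. On $[3h_j,1-3h_j]$ we have $\rho_j'=f_j'-K_{h_j}*K_{h_j}*f_j'=O(h)$. Hence $V(\rho_j)\le Ch$.

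For (iii), the definition of $\bar f_j$ gives the exact cancellation

$$\int B_j(u,x)\,dx=0\qquad\text{for every }u\in[0,1].$$

We may therefore replace $w(x)$ by $w(x)-w(u)$, which makes the first integral $O(h^2)$. For $u\in J_j$, the integrand then equals

$$K_{h_j}(u-x)\{f_j'(u)(x-u)+O(h^2)\}\{w'(u)(x-u)+o(h)\}.$$

This proves the first formula. Integrating it over $u$ gives the second. $\square$

### 5.2. Proof of Theorem 1

Part (i) follows from (5) and Lemma 3. On $\Omega_n$, the Cauchy–Schwarz inequality gives $(S_jY)^2(u)\le C\hat E[|K_j(u,\hat\xi_j)|Y^2]$. Therefore $\|\hat f\|^2\le C\|y\|^2\le Cn^{-1}\sum_i(Y^i)^2$, which is below a fixed constant with probability tending to one.

Write $\hat H=\hat L+\hat U$ and $H=L+L^*$, where $\hat L$ and $L$ contain the terms with $k<j$. If the current components satisfy (4), an update replaces $g_j$ by $y_j-(\hat Hg)_j$, which again satisfies (4). Hence

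$$\hat f^{[r]}-\hat f=\hat G^r(\hat f^{[0]}-\hat f),\qquad\hat G=-(\mathrm{Id}+\hat L)^{-1}\hat U.$$

As $\hat L$ is nilpotent, $\hat G$ is a fixed polynomial in $\hat L$ and $\hat U$. By (13), it converges in operator norm, in probability, to $G=-(\mathrm{Id}+L)^{-1}L^*$.

For any $g$, the difference $w=g-Gg$ satisfies $(\mathrm{Id}+L)w=Ag$. Consequently,

$$\langle Ag,g\rangle-\langle AGg,Gg\rangle=2\langle(\mathrm{Id}+L)w,w\rangle-\langle Aw,w\rangle=\|w\|^2\ge\langle Ag,g\rangle/C,$$

where the last step uses $g=A^{-1}(\mathrm{Id}+L)w$. So $G$ is a strict contraction for the equivalent norm $\langle Ag,g\rangle^{1/2}$. With probability tending to one, $\hat G$ contracts this norm by a fixed factor $\gamma<1$. Together with the bound on $\|\hat f\|$, this proves (ii). $\square$

### 5.3. Proof of Theorem 2

Put $b_j=\tilde\beta_j-\sum_{k\ne j}\kappa_k$, so that $\int b_jp_j=\kappa_j$. By the argument of Section 2.3, (7) is equivalent to $A\beta^*=b$. By Lemma 3 there is a unique solution, and $\beta^*=b-H\beta^*$ is bounded. By (13), $\hat A\beta^*=b+o_p(1)$ uniformly.

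Define $e$ by (9). In view of (14), the bounds claimed for $e$ follow once we show that

$$(\hat Ae)_j\ \text{ is }O_p(h^2)\text{ uniformly, and is }o_p(h^2)\text{ in }L_2\text{ and at each }u\in(0,1). \tag{16}$$

*The residual.* We work on $\Omega_n$. For retained observations, (A6) gives $Y^i=f_0+\sum_kf_k(\hat\xi_k^i)+\varepsilon^i+O(\delta)$. By the definitions of $\hat H$ and $\rho_k$,

$$(\hat H\bar f)_j=\sum_{k\ne j}(S_j-\hat E)\bigl[f_k(\hat\xi_k)-\rho_k(\hat\xi_k)\bigr].$$

Substituting these into $\hat Ae=y-\hat A(\bar f+h^2\beta^*+\nu)$, we obtain

$$(\hat Ae)_j=t_j-h^2b_j-z_j+o_p(h^2) \tag{17}$$

uniformly, where $z_j=\hat E\varepsilon+(\hat H\nu)_j$ and

$$t_j(u)=\frac1{\hat p_j(u)}\int\Bigl\{B_j(u,x_j)+\sum_{k\ne j}K_j(u,x_j)\rho_k(x_k)\Bigr\}d\hat Q-\int\Bigl\{f_j(x_j)+\sum_{k\ne j}\rho_k(x_k)\Bigr\}d\hat Q.$$

*The signal part of the residual.* Apply (11) to each term of $t_j$. By Lemma 4(ii), the product $V(\psi_1)V(\psi_2)$ is bounded in every case, since the factor $1/h$ from $K_j$ is offset by the factor $h$ from $\rho_k$. Replacing $\hat Q$ by $Q$ in the two integrals therefore costs $O(\Delta)$, which is $o_p(h^2)$ by Lemma 2.

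Now $\int f_j\,dQ=0$. Lemma 4(iii), with $w=p_j$, $w=p_k$ and $w=p_{jk}(x_j,\cdot)$ in turn, gives

$$\int B_j(u,x_j)\,dQ\approx\mu_2h_j^2f_j'(u)p_j'(u),\qquad\int\rho_k(x_k)\,dQ=h^2\kappa_k+o(h^2),$$

$$\int K_j(u,x_j)\rho_k(x_k)\,dQ\approx\mu_2h_k^2\int f_k'(v)\,\partial_vp_{jk}(u,v)\,dv.$$

For the last formula we integrate over $x_k$ first and then use the uniform continuity of $\partial_vp_{jk}$. By (15), these formulas add up to $t_j\approx h^2b_j$.

*The noise part of the residual.* Write

$$\nu_j=\frac{N_j}{\hat p_0\hat p_j},\qquad N_j(u)=n^{-1}\sum_i\mathbb I^iK_j(u,\hat\xi_j^i)\varepsilon^i.$$

By (A7) and (10), $E\int N_j^2\le C/(nh)=Ch^4$, so $\|\nu\|=O_p(h^2)$. Since $\hat E\varepsilon=\int\nu_j\hat p_j$, it follows that $\sup|z_j|\le C\|\nu\|=O_p(h^2)$. Furthermore,

$$z_j(u)=n^{-1}\sum_i\varepsilon^i\,\frac{\mathbb I^i}{\hat p_0}\Bigl\{1+\sum_{k\ne j}\int\hat H_{jk}(u,v)\frac{K_k(v,\hat\xi_k^i)}{\hat p_k(v)}\,dv\Bigr\}.$$

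The weights of the $\varepsilon^i$ in this average are $\mathcal F_n$-measurable, and they are bounded on $\Omega_n\in\mathcal F_n$. Hence $E[z_j(u)^2;\Omega_n]\le C/n$ for all $u$. Thus $z_j$ is $O_p(n^{-1/2})=o_p(h^2)$ pointwise and in $L_2$. With (17), this proves (16) and hence (9). Condition (A8) has not been used so far.

*Rates of convergence.* Let $\mathcal R_j$ consist of the boxes in $I$ with a short $j$th side. By (10) and (11),

$$\sup_u|N_j(u)|\le\frac C{nh}\sup_{R\in\mathcal R_j}\Bigl|\sum_i\varepsilon^i1_R(\hat{\boldsymbol\xi}^i)\Bigr|.$$

For $R\in\mathcal R_j$, (A5) gives $\sum_i(\varepsilon^i)^21_R(\hat{\boldsymbol\xi}^i)\le n(Ch+\Delta_\varepsilon)$. Apply Lemma 1 conditionally on $\mathcal F_n$, followed by Jensen's inequality and Lemma 2. The result is

$$E\sup_u|N_j(u)|\le\frac{C\sqrt{\log n}}{nh}\{n(h+E\Delta_\varepsilon)\}^{1/2}=O(h^2\sqrt{\log n}).$$

By (9), $\hat f_j-\bar f_j$ is thus $O_p(h^2)$ in $L_2[0,1]$ and $O_p(h^2\sqrt{\log n})$ uniformly. By Lemma 4(i), $\bar f_j-f_j$ is $O(h^2)$ on $J_j$, and $O(h)$ on the remaining set of length $4h_j$. If $f_j'(0)=f_j'(1)=0$, then $f_j'=O(h)$ within $3h_j$ of the endpoints, and the bound on the remaining set improves to $O(h^2)$. This proves (ii).

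*Limit distribution.* We use McLeish's martingale central limit theorem [5, Theorem 3.2 and the remarks following it]. It states that if a martingale difference array satisfies $E\max_iZ_{ni}^2\to0$ and $\sum_iZ_{ni}^2\to s^2$ in probability for a constant $s^2$, then $\sum_iZ_{ni}\xrightarrow{d}N(0,s^2)$.

For $\theta\in\mathbb R^q$, write

$$h^{-2}\sum_j\theta_jN_j(u_j)=\sum_iZ_{ni},\qquad Z_{ni}=h^3\,\mathbb I^i\varepsilon^i\sum_j\theta_jK_j(u_j,\hat\xi_j^i).$$

By (A7), these are martingale differences for the $\sigma$-fields generated by $\mathcal F_n$ and $\varepsilon^1,\dots,\varepsilon^i$. Since $\alpha>5/2$, we have $E\max_i|Z_{ni}|^\alpha\le Cnh^{2\alpha}\to0$. Let $\Gamma_n$ be the matrix defined by the expression in (8), now including $j=k$. By (10), (11) and Lemma 2,

$$\sum_iZ_{ni}^2=\theta^\top\Gamma_n\theta+O(\Delta_\varepsilon/h)=\theta^\top\Gamma_n\theta+o_p(1).$$

By (A5),

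$$\Gamma_{n,jj}\to c_j^{-1}p_0\,p_j(u_j)\,\tau_j^2(u_j)\int_{-1}^1K^2,$$

so the nonnegative definite matrices $\Gamma_n$ are bounded. Along any subsequence on which $\Gamma_n\to\Gamma$, the vector $(h^{-2}N_j(u_j))_j$ converges in law to $N(0,\Gamma)$.

On the other hand, (9), (15) and Lemma 4(i) give

$$h^{-2}\{\hat f_j(u_j)-f_j(u_j)\}=\beta_j(u_j)+\frac{h^{-2}N_j(u_j)}{p_0\,p_j(u_j)}+o_p(1).$$

All subsequential limits $\Gamma$ have the same diagonal, which yields the stated marginal laws. The joint limit is their product exactly when every such $\Gamma$ is diagonal, that is, when (8) holds.

Finally, suppose that $\tau^2$ is bounded on $I$ or that $EY^4<\infty$. In both cases $E[\tau^4(\boldsymbol\xi);\boldsymbol\xi\in I]<\infty$. For $j\ne k$, the integrand in (8) vanishes outside a box $R_n\subset I$ of probability $O(h^2)$. By the Cauchy–Schwarz inequality,

$$|\Gamma_{n,jk}|\le Ch^{-1}E[\tau^2(\boldsymbol\xi);\boldsymbol\xi\in R_n]\le C\,E[\tau^4(\boldsymbol\xi);\boldsymbol\xi\in R_n]^{1/2}\to0.$$

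This proves (i). $\square$
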